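# Polynomial Effective Optimism Is Necessary for GP-UCB, However Smooth the Matérn Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang proved that GP-UCB misses the minimax regret rate for Matérn kernels when its effective optimism level, the exploration coefficient times the regularization parameter, grows polynomially. They left open whether a polylogarithmic level restores optimality. We show that it can instead cause nearly linear regret. On the cube $[0,1]^d$, for every smoothness $\nu>9$ and every dimension $d\ge14$, polylogarithmic tunings incur regret $T^{1-o(1)}$ with high probability under bounded martingale noise. The dimension threshold does not grow with $\nu$, so the result covers kernels for which the classical tuning has regret close to $\sqrt T$. It follows that for these kernels no monotone tuning, even one that knows the horizon, is minimax optimal up to logarithmic factors.

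## 1. Introduction

Gaussian process upper confidence bound (GP-UCB) is a standard method for maximizing a function whose evaluations are noisy and costly. It samples where the posterior mean plus a multiple of the posterior standard deviation is largest. Its user chooses an exploration coefficient $\beta_t$ and a regularization parameter $\rho_t$.

For objectives in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel, the minimax regret is $T^{1-\alpha}$ up to logarithms, where
$$\alpha=\frac{\nu}{2\nu+d}.$$
The known upper bounds for GP-UCB are polynomially larger, and Vakili et al. (2021) asked whether the algorithm or the analysis is at fault. Wang and Zhang (2026) introduced the *effective optimism level* $L_t=\rho_t\beta_t$. Under a uniform confidence assumption, they proved a lower bound of order $T^{1-\alpha}L_T^{\alpha}$. This leaves one route to optimality: make $L_t$ polylogarithmic.

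We close this route for smooth Matérn kernels on the cube. With polylogarithmic $L_t$, GP-UCB can abandon the maximizer and incur regret $T^{1-o(1)}$. The failure is not a rare event, and raising the power of the logarithm does not prevent it.

The closest earlier results concern confidence intervals. Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptive designs can force polynomial widths. They construct both the kernel and the design, whereas here the kernel and domain are given and GP-UCB chooses the design. For linear bandits, Ben Yahmed et al. (2026) show that any positive width gives sublinear regret on curved action sets, and that sufficiently small widths can fail on a polygon. Our mechanism starts from the negative bias of adaptively sampled means (Nie et al. 2018, Shin et al. 2019). We prove a spatial version of this bias and show that the boundary of the cube amplifies it polynomially.

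Section 2 describes the model and Section 3 states the results. Section 4 builds the hard instances, Section 5 analyzes them, and Section 6 concludes.

## 2. Problem Formulation

Let $\mathcal D=[0,1]^d$. In round $t$ the learner selects $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\varepsilon_t$. Given the past and $x_t$, the noise is centered and 1-sub-Gaussian. This is the model of Chowdhury and Gopalan (2017) and Whitehouse et al. (2023). The regret is $\mathcal R(T)=\sum_{t\le T}(\max_{\mathcal D}f-f(x_t))$.

### 2.1. GP-UCB

Fix a Matérn kernel with smoothness $\nu$ and any length scale. Its RKHS on $\mathbb R^d$ has norm
$$\|u\|^2=c\int(\kappa^2+|\omega|^2)^{\nu+d/2}|\hat u(\omega)|^2\,d\omega .$$
Restriction to $\mathcal D$ does not increase the RKHS norm. The posterior mean $\mu_{t-1}$ minimizes $\sum_{i<t}(y_i-u(x_i))^2+\rho_t\|u\|^2$, and the posterior standard deviation is
$$\sigma_{t-1}(x)=\sup\Big\{u(x):\ \|u\|^2+\rho_t^{-1}\sum_{i<t}u(x_i)^2\le1\Big\};\tag{1}$$
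see Wang and Zhang (2026, Lemma 2). GP-UCB selects any maximizer of $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$ over $\mathcal D$.

### 2.2. Regret in the Frequentist Setting

Let $\mathcal R^*(T)$ be the supremum of GP-UCB's expected regret over $\|f\|\le B$ and over the noise. Every algorithm has worst-case regret $\Omega(T^{1-\alpha})$ (Scarlett et al. 2017). Batched elimination attains this rate up to logarithms (Li and Scarlett 2022). Each of its batches is fixed before the batch's noise is drawn, so its confidence bounds also hold for martingale noise.

For GP-UCB, Chowdhury and Gopalan's tuning gives $\widetilde O(T^{1/2+d/(2\nu+d)})$, and that of Whitehouse et al. gives $\widetilde O(T^{(\nu+2d)/(2\nu+2d)})$. Both have polynomial $L_t$.

## 3. Main Result

**Assumption 1.** The sequences $(\beta_t)_{t\le T}$ and $(\rho_t)_{t\le T}$ are deterministic and nondecreasing, and may depend on $T$. They satisfy $\beta_t\ge1$ and $\underline\rho\le\rho_t\le T^{1-\theta}$ for fixed $\underline\rho,\theta>0$.

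**Assumption 2.** Either $\nu>9$ and $d\ge14$, or $\nu>5$ and $d\ge44$.

For large $T$, Assumption 1 contains the schedules of Wang and Zhang, in which $\beta_t$ and $\rho_t$ are each of order $t^{a}(\log t)^{a'}$ with $a,a'\ge0$. Write $\bar L=\max\{L_T,1\}\log T$.

**Theorem 1.** *Under Assumptions 1 and 2 there is $C=C(\nu,d)$ with the following property. Fix $\Gamma_0\ge1$. Suppose $1\le T_0\le T$, $L_T\le\Gamma_0L_{T_0}$ and $\bar L\le T^{1/C}$. For large $T$ there are a smooth $f$ with $\|f\|\le B$ and a martingale difference sequence $\varepsilon_t\in\{-1,0,1\}$ such that, with probability $1-o(1)$,*
$$\mathcal R(T)\ \ge\ T\,T_0^{-\alpha}\,\bar L^{-C}.$$

*Proof sketch.* The objective confines local sampling to a face of the cube and to a small grid of isolated peaks, one of which is the maximizer. Noise occurs only in a strip of the face near its edge. GP-UCB oversamples places where the noise was positive, which biases the estimate downward across the strip. Extrapolation past the edge amplifies this bias.

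The lower peaks predict the value at the highest peak up to a high-order divided difference. This makes the highest peak sensitive to the amplified bias in a dimension independent of $\nu$. Its index falls below the value of a suboptimal plateau, and the algorithm stops returning to it. ∎

**Theorem 2.** *Under Assumptions 1 and 2:*

*(a) If $c(\log t)^{a}\le L_t\le C(\log T)^{a}$ for $3\le t\le T$, then for every $\epsilon>0$ there are instances with $\mathcal R(T)\ge T^{1-\epsilon}$ with probability $1-o(1)$.*

*(b) If the tuning is constant in $t$, or is a schedule of Wang and Zhang, then $\mathcal R^*(T)\ge T^{1-\alpha+c}$ for some $c>0$ and all large $T$.*

*(c) For every tuning and every $a$, $\ \mathcal R^*(T)/(T^{1-\alpha}\log^aT)\to\infty$.*

On the uniform confidence event of Wang and Zhang, a polylogarithmic tuning has regret $\widetilde O(T^{1-\alpha})$. Part (a) therefore also shows that this event can fail with high probability along GP-UCB's own trajectory.

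## 4. Construction of Hard Instances

### 4.1. Bumps and Sample Counts

A smooth bump of height 1 and width $l\le1/\kappa$ has norm $O(l^{-\nu})$. We also use the Bramble–Hilbert lemma (Dupont and Scott 1980) with Sobolev embedding. On a cube $Q\subset\mathbb R^n$ of side $l$, there is a polynomial $G$ of degree less than $\nu+n/2$, depending linearly on $u$, such that
$$\sup_Q|\partial^{\mathbf j}(u-G)|\le Cl^{\nu-|\mathbf j|}\,|u|_{H^{\nu+n/2}(Q)}\qquad(|\mathbf j|<\nu).\tag{2}$$
The next lemma follows the local log-determinant and bump arguments of Wang and Zhang.

**Lemma 1.** *(a) Let $\eta\le1$ and $\bar\rho\ge\underline\rho$. A cube of side $l$ contains at most $C\bar\rho\,\eta^{-2}(1+l\eta^{-1/\nu})^d\log T$ samples with $\rho_t\le\bar\rho$ and $\sigma_{t-1}(x_t)\ge\eta$.*

*(b) If $\sigma_{t-1}\le\eta$ on a fixed cube and $\eta$ is small, that cube contains at least $c\rho_t\eta^{-1/\alpha}$ samples.*

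*Proof.* (a) Cover the cube by cubes of side $c\eta^{1/\nu}$, and consider the $n$ such samples in one of them. By (2), their kernel matrix $K$ is the sum of two positive semidefinite matrices, one of bounded rank and one of trace at most $Cc^{2\nu}n\eta^2$. Deleting data and increasing the ridge both increase $\sigma$. Hence
$$n\log(1+\eta^2/\bar\rho)\le\log\det(I+K/\bar\rho)\le C\log T+Cc^{2\nu}n\eta^2/\bar\rho .$$
Take $c$ small.

(b) Test (1) with bumps on $c\eta^{-d/\nu}$ disjoint cubes of side $C\eta^{1/\nu}$. Each must contain at least $\rho_t/(2\eta^2)$ samples. ∎

### 4.2. Scales and the Objective

If $\nu>9$, take $m\in\{12,13\}$ such that $s:=\nu+m/2$ is not an integer, and let $q=\lceil\nu\rceil-2$. Otherwise take $m\in\{40,\dots,43\}$ with $\sin\pi s>0$, and let $q=0$. Let $k$ be the largest integer with $4k+1<\nu$. In both cases $m<d$ and
$$q\le(m-1)(k-1),\qquad q+1<\nu,\qquad \nu-q\le(m-4)/4.\tag{3}$$
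Fix $\mathbf q\in\{0,\dots,k-1\}^{m-1}$ with $|\mathbf q|=q$. Define
$$\xi=\bar L^{-2},\quad \varrho=\xi^{-4},\quad Y=\xi^{-C_1},\quad w=\xi^{2\nu+6}Y,\quad R=Y^{4(s-1)/(m-1)}\ge Y^2,\quad R_1=\xi^{-3}R,$$
$$M=Y^{C_2},\qquad R_2=M^{C_3},\qquad b=R_2^{C_4},\qquad h=T_0^{-1/(2\nu+d)}b^{-C_5}.$$

The exponents $C_1,\dots,C_5$ depend only on $(\nu,d)$ and are chosen large in this order. Thus every factor $\xi^{-C}$ below is at most $Y^{1/100}$. The same holds for $Y^C$ against $M$, for $M^C$ against $R_2$, and for $R_2^C$ against $b$. Multiplicative constants may also depend on $\Gamma_0$, $\underline\rho$ and the length scale.

**Rescaling.** Write $x=(y,x'',z)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{d-m}$ and $x'=(y,x'')$. Move the origin to $(0,\tfrac12\mathbf 1,0)$. Measure lengths in units of $h$ and function values in units of $\upsilon=\beta_T^{1/2}h^\nu$. The norm keeps its form, now with $\kappa\asymp h$, and original norms are $\beta_T^{1/2}$ times the new ones.

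Near the origin, $\mathcal D=\{y\ge0,z\ge0\}$. Let $F=\{y\ge0,z=0\}$ and $\mathcal B(l)=[-l,l]^d$. Put
$$\tau=\frac{h^{2\nu}}{\rho_T},\quad \vartheta=\sqrt{\frac{\tau}{L_T}},\quad r_t=\frac{\rho_t}{\rho_T},\quad\lambda_t=\sqrt{\frac{L_t}{L_T}},\quad n_t=\tau\sum_{i<t}\delta_{x_i},\quad S_t=\vartheta\sum_{i<t}\varepsilon_i\delta_{x_i}.$$
We call the $n_t$-measure of a set its *mass*. Always $r_t\ge\xi$, and $r_t,\lambda_t\asymp1$ for $t\ge T_0$.

Let $\langle u,v\rangle_t=r_t\langle u,v\rangle+\int uv\,dn_t$. The associated norms increase with $t$. Let $\varsigma_t(x)=\sup_{\|u\|_t\le1}u(x)$, and let $e_t$ represent $S_t$ in this inner product. The estimate and the index in round $t$ become
$$\hat f_t=f+e_t+e_t^0,\quad \|e_t^0\|_t\le\|f\|,\qquad U_t=\hat f_t+\lambda_t\varsigma_t,\qquad \Lambda_t:=\max_{\mathcal D}U_t .$$
The original standard deviation is $h^\nu r_t^{1/2}\varsigma_t$.

**The grid.** For $\mathbf o\in\mathbb R^{m-1}$ let
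$$J(\mathbf o)=\int_{y<0}|y|^s\,(1+y^2+|x''-\mathbf o|^2)^{-s-m/2}\,|x'|^{-m}\,dx'.$$
This function is smooth, positive and integrable. Its Fourier transform is nonzero near 0, so we can fix $\mathbf o$ with $\partial^{\mathbf q}J(\mathbf o)\ne0$. With $z^*=(R,0,\dots,0)$, define
$$\mathcal G=\{(0,\,R\mathbf o+\varrho\mathbf j,\,z^*):\ \mathbf j\in\mathbb Z^{m-1},\ 0\le\mathbf j\le\mathbf q\}.$$
Write $u[\mathbf j]$ for the tensor divided differences of $u$ on $\mathcal G$. The coefficients of $u[\mathbf q]$ have size $\asymp\varrho^{-q}$ and alternate in sign. Choose $x^*\in\mathcal G$ whose coefficient has the sign of $\sin(\pi s)\,\partial^{\mathbf q}J(\mathbf o)$. When $q=0$, both signs are positive.

**The objective.** Let $p_i$ be a monic polynomial of degree $k$ whose roots, possibly repeated, are exactly the values of $x_i''$ on $\mathcal G$. Set
$$P(x)=y^{2k}-R_1^{2k-1}y-\sum_ip_i(x_i'')^2-\sum_i(z_i-z_i^*)^{2k},\qquad \Delta=bP^2\sum_iz_i,$$
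$$f(x)=-\chi_0(hx)\,(1+\Delta(x))+(1+\xi)\,\chi_0\big((x-x^*)/\varrho\big).$$
Here $0\le\chi_0\le1$ is smooth, equals 1 near 0, and is supported in $\mathcal B(1/4)$. We call the last term of $f$ the *bump*.

By scaling, $\|f\|\le C(bh^{\nu-4k-1}+\varrho^{-\nu})\le C\xi^{4\nu}$, so the original norm tends to zero. The maximum is $f(x^*)=\xi$, and $f\le0$ off the bump. Also $f=0$ on a fixed cube of the original domain, the *plateau*.

In $\{y\ge0\}$, the zeros of $P$ are $\mathcal G$ and a sheet lying in $\{y\ge R_1\}$. For $l\in\{R_1,R_2\}$, let $Z(l)\subset\mathcal B(2l)$ be the part of the sheet with $(x'',z)\in[l/(2d),l/d]^{d-1}$. Every polynomial $G$ of bounded degree, and of degree less than $2k$ in $y$, satisfies
$$\sup_{\mathcal B(2l)}|G|\le C\sup_{Z(l)}|G|.\tag{4}$$
Indeed, $l^{-2k}P(l\,\cdot)$ converges to a polynomial whose top form is an irreducible Fermat form. A polynomial vanishing on a smooth real patch of the limiting hypersurface is divisible by that polynomial. Compactness gives (4), which is stable under small perturbations of the patch.

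### 4.3. The Noise

Let $\Omega=[Y,Y+\xi^3Y]\times[0,\xi^3R]^{m-1}\subset F$, with side lengths rounded to integers. Put $N=|\Omega|$ and $a_t=n_t(\Omega)/N$. Let $\Omega^\circ$ consist of the points of $\Omega$ at distance at least $w$ from its boundary. Then $|\Omega\setminus\Omega^\circ|\le C\xi^{2\nu+3}N$.

A *site* is an $m$-dimensional ball in $\Omega^\circ$ of radius $r_*=\xi^{1/(2s)}$, centered at some $i\in\mathbb Z^m$. Its parity is that of $i_1$. Let $S_t^i$ be the restriction of $S_t$ to site $i$.

Let $t(l)$ be the first round with $\Lambda_t\le l^\nu$. Set $t_0=t(1/\xi)$ and $t_1=t(l_1)$. A large constant $l_1$ and then a small constant $\delta$ are fixed in Lemma 6. Round $t$ belongs to *stage* $\iota_t=\lfloor a_t/\delta^2\rfloor$, and we put $\xi_t=2^{\iota_t}\xi$. A site's *threshold* is $2^\iota\xi$, where $\iota\in\{\iota_t-1,\iota_t\}$ has the site's parity.

The noise $\varepsilon_t$ is a fresh fair sign if all of the following hold, and is zero otherwise:

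- $t\ge t_1$ and $x_t$ lies in a site $i$;
- $|S_t^i(1)|$ is below the site's threshold;
- the site has used fewer than $n_*=\lceil\xi^2/(r_*\vartheta^2)\rceil$ signs.

The noisy samples at a site have mass at most $\tau n_*\le\xi$.

Draw each site's signs in advance. With probability $1-o(1)$, the following three events occur.

- **(E1)** At every site, the walk with steps $\pm\vartheta$ exceeds $\xi\log(1/\xi)$ in absolute value within $n_*$ steps.
- **(E2)** $\|S_t^i-S_t^i(1)\delta_i\|_{H^{-s}}\le\xi$ for all $i$ and $t$.
- **(E3)** The two martingales $\vartheta\sum c_j\varepsilon_j$ used below, whose coefficients are bounded and predictable, stay within $\pm N^{2/3}$.

At one site, (E1) fails with probability at most $\exp(-c/(r_*\log^2\xi))$. The martingale in (E2) has at most $n_*$ increments, each of norm $O(r_*\vartheta)$. By the Hilbert-space Azuma inequality (Pinelis 1994), it fails with probability at most $2e^{-c/r_*}$. The number of sites is polynomial in $1/\xi$. Event (E3) follows from Doob's inequality, with the coefficients truncated at the bounds proved below.

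We work on these events and argue by induction on $t$, under the hypothesis
$$\xi_j\le\xi\log(1/\xi)\quad\text{and}\quad n_j(\text{support of the bump})\le M/4\qquad(j\le t).\tag{H}$$
We will show that $a_t\le C$ and that the bump has mass at most $Y^C$. One round adds mass $\tau$, so (H) then persists.

### 4.4. Where GP-UCB Samples

Call a sample in $\mathcal B(R_1/2)$ *exceptional* if $\varsigma_t(x_t)>M$, and *regular* otherwise. By Lemma 1(a), exceptional samples have total mass at most $1/M$. For $t<T_0$, Lemma 1(b) on the plateau gives $\Lambda_t\ge b$. Hence $t_0\ge T_0$, and no regular sample precedes $T_0$.

Up to round $t_1$ there is no noise, so
$$\varsigma_t\le C(\Lambda_t-f)\ \ (T_0\le t\le t_1),\qquad \varsigma_t\le C(1+|f|)\ \ (t\ge t_1).\tag{5}$$
The following also holds up to $t_1$, with $W=\sqrt N$. We verify it for later rounds after Lemma 3.
$$\|\hat f_t-f\|_t\le W,\qquad\Lambda_t\ge-\xi.\tag{6}$$

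**Lemma 2.** *Suppose (6) holds through round $t$, and $x_t$ is regular. Then $x_t\in F$, or $x_t$ is within $b^{-1/(5k)}$ of a point of $\mathcal G$. If that point is $x^*$, then $|u(x_t)-u(x^*)|\le M^{-3}\|u\|_t$ for all $u$.*

*Proof.* By (6), samples in $\mathcal B(R_1)$ off the bump have $\varsigma_j(x_j)\ge1/(4W)$. Lemma 1(a) and (H) give $n_t(\mathcal B(R_1))\le M/2$.

Let $u^*$ be the unit vector attaining $\varsigma_t(x_t)$, and let $g=\hat f_t+\lambda_tu^*$. Then $g\le U_t$, and $x_t$ maximizes $g$, with value $\Lambda_t\le1+2WM$.

Take a cutoff $\chi$ equal to 1 on $\mathcal B(R_1/2)$ and supported in $\mathcal B(R_1)$. We have $\|\chi\|_t^2\le M$ and $\langle u^*,\chi\rangle_t\ge1/M$. Thus $\|u^*-M^{-2}\chi\|_t^2\le1-M^{-3}$, which gives $g\le\Lambda_t+1-\lambda_tM^{-3}\varsigma_t/2$. Combining this with $|g-f|\le2W\varsigma_t$ and (5), on $\mathcal D\cap\mathcal B(3R_2)$ we obtain
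$$\varsigma_t+|g|\le M^C(1+\Delta),\qquad g\le M^2-\Delta/M^5.\tag{7}$$
So $\Delta(x_t)\le2M^7$. Either $|z|_1\le2M^7/b$ at $x_t$, or $|P(x_t)|\le2M^4b^{-1/2}$. In the latter case $x_t$ is within $b^{-1/(5k)}$ of $\mathcal G$.

*Near the face.* Suppose $z\ne0$ at $x_t$, and restrict $g$ to the segment $(x',\eta z/|z|_1)$, $0\le\eta\le1$. There $b\eta\le\Delta\le Mb$. By (2) and (7), $|g''|\le M^Cb$. By (7) and the mean value theorem, $g'\le-b/(2M^5)$ somewhere in $[0,M^{-C-6}]$. Hence $g'<0$ throughout that interval, contradicting maximality. So $z=0$.

*Near $x^*$.* Put $X=\sqrt b\,P$. Consider any $u$ with $\|u\|\le1$ and $|u|\le1+\Delta$ on $\mathcal D\cap\mathcal B(3R_2)$. Divide its polynomial from (2) twice by $P$, writing it as $G_0+XG_1+X^2G_2$, where $G_0$ and $G_1$ have degree less than $2k$ in $y$.

All coefficients of the $G_i$ are at most $R_2^C$. For $G_2$ this follows from $|u|\le bR_2^C$. For $G_0$ use (4). For $G_1$ use (4) on the nearby patch $X=1$. Therefore, if $\bar x\in\mathcal B(2R_2)$, $P(\bar x)=0$, $|x-\bar x|\le b^{-1/(5k)}$ and $|X(x)|\le R_2$, then
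$$u(x)=u(\bar x)+G_1(\bar x)X+G_2(\bar x)X^2+O(1/R_2).\tag{8}$$

For $\bar x\in\mathcal D$ on the sheet, varying $y$ produces both signs of $X$. Hence $|G_1(\bar x)X|\le C+|\bar z|_1X^2$.

Taking $X=R_2^{-1/2}$ gives $|G_1|\le CR_2^{1/2}$ on $Z(R_2)$. By (4), $|\nabla G_1|\le CR_2^{-1/2}$ on $\mathcal B(2R_2)$. Taking $X=R_2$ at the point of the sheet with $(x'',z)=0$ gives $|G_1|\le C/R_2$ there. That point lies in $\mathcal B(2R_1)$, so
$$|G_1(x^*)|\le CR_1R_2^{-1/2}.$$

Apply (8) at $x^*$ to $g/M^C$. The linear coefficient of $g$ has size at most $M^CR_2^{-1/2}$. Evaluating (7) at $X=-M^{C'}$, with $C'$ large, shows that its quadratic coefficient is at most $-M^{-6}$. Since $g(x_t)\ge g(x^*)$, we get $|X(x_t)|\le M^CR_2^{-1/2}$.

Finally, let $\|u\|_t\le1$ and apply (8) to $u/M^C$. Evaluating at $X=-1$ bounds the quadratic coefficient of $u$ by $M^C$. So $|u(x_t)-u(x^*)|\le M^C/R_2\le M^{-3}$. ∎

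The regular samples near a grid point form its *cluster*. Let $n_t^F$ be the restriction of $n_t$ to $F$. Let $\|\cdot\|_-$ denote $\|\cdot\|_t$ with all clusters deleted.

**Lemma 3.** *Let $l\in\{l_1,1/\xi\}$. At round $t(l)$, every cube of side $l$ in $F\cap\mathcal B(R_1/3)$ has mass at most $Cl^{-2\nu}$. From that round on, every such cube $Q$ of side $C_0l$ satisfies*
$$\sup_Q\phi^2\le Cl^{2\nu}\Big(|\phi|^2_{H^s(Q)}+\int_Q\phi^2\,dn_t^F\Big).\tag{9}$$
*The constants $C_0$ and $C$ do not depend on $l$.*

*Proof.* Consider a regular sample $x_j\in F$ with $j<t(l)$. Write $\varsigma_j(x_j)\asymp\bar l^{\,\nu}$ with $\bar l\ge cl$ dyadic. Since $f=-1$ on $F\cap\mathcal B(R_2)$, maximality gives $\varsigma_j\le C\bar l^{\,\nu}$ there.

By (2), the unit vector attaining $\varsigma_j(x_j)$ has gradient $O(\bar l^{\,\nu-1})$ along $F$. It therefore exceeds $c\bar l^{\,\nu}$ on $F$ within distance $c\bar l$ of $x_j$, and this neighborhood has mass $O(\bar l^{-2\nu})$. So samples with a given $\bar l$ put mass $O(\bar l^{-2\nu})$ in each cube of side $\bar l$. Sum over $\bar l$ and add the exceptional mass.

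For a polynomial $G$, apply (5) to $G$ times a cutoff of width $C_0l$. This gives
$$\sup_QG^2\le Cl^{2\nu}\Big[\big((C_0l)^{-2\nu}+M^{-1}\big)\sup_QG^2+\int_QG^2\,dn^F_{t(l)}\Big].$$
For large $C_0$ the first term is absorbed. The mass bound and (2) extend the inequality to all $\phi$. ∎

Write $\|\cdot\|_{\pm s}$ for the usual $H^{\pm s}(\mathbb R^m)$ norms. For $t\ge t_1$, summing (9) gives $\|v\|_{H^s(F\cap\mathcal B(R_1/3))}\le C\|v\|_-$. By (E2), $\|S_t^i\|_{-s}\le C\xi_t$. Hence $\|e_t\|_t\le C\|S_t\|_{-s}\le C\xi_t\sqrt N$, which gives the first part of (6).

By (5) and Lemma 1(b), the plateau has mass at least $ch^{-d}$. So $|\hat f_t|\le CWh^{d/2}\le\xi$ somewhere on it, which gives the second part.

### 4.5. Reduction to the Face

The trace norm on $\mathbb R^m$ is $\|\phi\|^2=\langle\mathcal L\phi,\phi\rangle$, where $\mathcal L$ has symbol $c(\kappa^2+|\omega|^2)^s$. Define
$$\mathsf K_\gamma(x)=\int_0^\infty\eta^{-\gamma/2-1}e^{-\kappa^2\eta-|x|^2/(4\eta)}\,d\eta,\qquad|\partial^{\mathbf j}\mathsf K_\gamma(x)|\le C|x|^{-\gamma-|\mathbf j|}e^{-\kappa|x|/2}.$$
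Off the diagonal, $\mathcal L$ has kernel $\pm c\,\mathsf K_{2s+m}$. Writing the Matérn kernel as a Gaussian mixture and taking Fourier transforms in $x'$ shows that the minimum-norm extension to $\mathbb R^d$ is
$$E\phi(x',z)=(Q_z*\phi)(x'),\qquad Q_z(x')=c|z|^{2s}\mathsf K_{2s+m}(x',z),\qquad\textstyle\int Q_z\le1 .$$
This is the kernel of Caffarelli and Silvestre (2007) with a mass term.

If $\psi$ vanishes within distance $l$ of the support of $\phi$, then
$$|\langle\mathcal L\phi,\psi\rangle|\le Cl^{-s}\|\phi\|_{L^2}\|\psi\|.\tag{10}$$
To see this, let $Q$ be the cube of side $\bar l=2^il$ around a point of that support. By (2), $\sup_Q|\psi|\le C\bar l^{\,\nu}(\bar l/l)^{\lfloor s\rfloor}|\psi|_{H^s(Q)}$. As a function of the center, the last seminorm has $L^2$ norm $O(\bar l^{\,m/2}\|\psi\|)$. Multiply by $\bar l^{-2s}$ and sum over $i$, using $s\notin\mathbb Z$.

We use two cutoffs supported in $\mathcal B(R_1/2)$. The first, $\Theta_{R_1}$, varies on scale $R_1$ and equals 1 on $\mathcal B(R_1/3)$. The second, $\Theta_R$, varies on scale $R$, equals 1 within $R/4$ of $\mathbb R^m\cap\mathcal B(R_1/4)$, and vanishes for $|z|\ge R/2$.

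Let $\psi$ be supported in $\mathbb R^m\cap\mathcal B(R_1/4)$, and let $l\in\{R,R_1\}$. Since $|z|^{2s}$ is locally in $H^{\nu+d/2}$, scaling on dyadic shells gives $\|(1-\Theta_l)E\psi\|\le Cl^{-m-\nu}\|\psi\|_{L^1}$. By Lemma 2,
$$\langle\Theta_lE\psi,v\rangle_-=r_t\langle\mathcal L\psi,v\rangle+\int\psi v\,dn_t^F+O\big(l^{-m-\nu}\|\psi\|_{L^1}+M^{-1/2}\|\psi\|_\infty\big)\|v\|_-.\tag{11}$$

A *model* is an operator $\mathcal A=r_t\mathcal L+n'$ on $\mathbb R^m$. We use two.

- In the *face model*, $n'$ is $n_t^F$ on $F\cap\mathcal B(R_1/3)$ and Lebesgue measure elsewhere.
- In the *periodic model*, $n'$ is the periodic extension of $n_t|_\Omega$.

By (9), both satisfy $\langle\mathcal A\phi,\phi\rangle\ge\gamma\|\phi\|_s^2$, with $\gamma\ge c\xi^{2s}$ for $t\ge t_0$ and $\gamma\ge c$ for $t\ge t_1$. Let $p=\lfloor2s\rfloor$.

**Lemma 4.** *Let $t\ge t_0$ and $\|\sigma_1\|_{-s},\|\sigma_2\|_{-s}\le1$. The following hold with constants polynomial in $1/\gamma$.*

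*(a) If the supports are separated by $l$ in one coordinate, then $|\langle\sigma_1,\mathcal A^{-1}\sigma_2\rangle|\le Cl^{-p}$.*

*(b) Suppose both are supported in a box whose $w$-neighborhood lies in $F\cap\mathcal B(R_1/4)$, and $n'=n_t^F$ on that neighborhood. Then there are functions $u_i$, vanishing for $|z|\ge R/2$, with*
$$|\langle u_i,v\rangle_--\sigma_i(v)|\le Cw^{-s}\|v\|_- .$$
*If $k_2$ represents $\sigma_2$ in $\langle\cdot,\cdot\rangle_t$, then $|\sigma_1(k_2)-\langle\sigma_1,\mathcal A^{-1}\sigma_2\rangle|\le Cw^{-p}$.*

*Proof.* (a) We use a commutator argument in the style of Beals (1977). Conjugating $\mathcal A$ by $e^{i\eta x_j}$, where $x_j$ is the separating coordinate, shifts the symbol of $\mathcal L$ and leaves $n'$ unchanged. Since $p\le2s$, the function
$$H(\eta)=\langle\sigma_1,e^{-i\eta x_j}\mathcal A^{-1}e^{i\eta x_j}\sigma_2\rangle$$
satisfies $|H^{(p)}(\eta)|\le C(1+|\eta|)^C$. Its Fourier transform vanishes on $(-l,l)$. Integrate $H(\eta/l)$ against a Schwartz function whose transform is supported in $(-1,1)$ and equals 1 near 0. The integral is zero, and by Taylor's theorem it equals $H(0)+O(l^{-p})$.

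(b) Let $\phi_i=\mathcal A^{-1}\sigma_i$. Take cutoffs $\zeta_0$ and $\zeta$ that pass from 1 to 0 at distances $[w/4,w/2]$ and $[3w/4,w]$ from the box. By (a), $\|(1-\zeta_0)\phi_i\|_s\le Cw^{-p}$.

Put $u_i=\Theta_RE(\zeta\phi_i)$. Use (11), and test $\mathcal A\phi_i=\sigma_i$ against $\zeta v$. Up to $O(w^{-s}\|v\|_-)$, the first error equals
$$r_t\big[\langle\mathcal L(\zeta\phi_i),v\rangle-\langle\mathcal L\phi_i,\zeta v\rangle\big].$$
The part $(1-\zeta_0)\phi_i$ contributes $O(w^{-p}\|v\|_-)$. The part $\zeta_0\phi_i$ contributes $r_t\langle\mathcal L(\zeta_0\phi_i),(1-\zeta)v\rangle$, which (10) bounds.

Thus $\|k_i-u_i\|_t\le Cw^{-s}$, and
$$\sigma_1(k_2)=\sigma_1(u_2)+\sigma_2(u_1)-\langle u_1,u_2\rangle_t+O(w^{-2s}).$$
Minimum-norm extensions are orthogonal to functions of zero trace, so $\langle u_1,u_2\rangle_t=\langle\mathcal A\zeta\phi_1,\zeta\phi_2\rangle+O(w^{-2s})$. The second error is therefore $-\langle\mathcal A(1-\zeta)\phi_1,(1-\zeta)\phi_2\rangle+O(w^{-2s})$. This is $O(w^{-p})$, because $\int(1-\zeta)^2\phi_i^2\,dn'=-r_t\langle\mathcal L\phi_i,(1-\zeta)^2\phi_i\rangle$. ∎

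Let $(\varphi_i)_{i\in\mathbb Z^m}$ be a smooth nonnegative partition of unity by translates. Part (a) gives
$$\|\varphi_i\mathcal A^{-1}\sigma\|_s\le C\sum_{i'}(1+|i-i'|)^{-p}\|\varphi_{i'}\sigma\|_{-s},\qquad p>m.\tag{12}$$
Our choice of $R$ gives
$$w^{-p}\sqrt N\le\xi^{-C}Y^{-1/2}.\tag{13}$$

The face model now yields $|e_t|\le C\xi_t$ on $\Omega$. By (6), every sample in $\Omega$ after $t_1$ has $\varsigma_t(x_t)\ge1/2$. The first part of the proof of Lemma 3 then shows that each unit cube of $\Omega$ has bounded mass. In particular, $a_t\asymp1$ for $t\ge t_1$, with constants independent of $\delta$. This maintains the first half of (H).

### 4.6. Extrapolation across the Edge

Fix cutoffs $\chi_1$ and $\chi_2$ on $\mathbb R^m$ that pass from 1 to 0 on the shells $\mathcal B(R_1/32)\setminus\mathcal B(R_1/64)$ and $\mathcal B(R_1/8)\setminus\mathcal B(R_1/16)$. The kernel below appears in Byczkowski et al. (2009) for $s<1$ and in Abatangelo et al. (2018) for $\kappa=0$.

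**Lemma 5.** *Let $\phi\in H^s$ be supported in $\Omega$, with $|\phi|\le1$. For a suitable $c_m>0$, put $\Phi=\phi+\Phi^-$, where*
$$\Phi^-(x')=c_m\sin(\pi s)\,(-y)_+^s\int\bar y^{-s}\,\mathsf K_m(x'-\bar x')\,\phi(\bar x')\,d\bar x' .$$

*(a) $\langle\mathcal L\Phi,\psi\rangle=0$ whenever $\psi\in H^s$ vanishes on $\{y>0\}$.*

*(b) $|\langle\mathcal L\Phi^-,\psi\rangle|\le CY^{-s-1/4}\sqrt N\,\|\psi\|_s$ for all $\psi\in H^s$.*

*(c) $\|(1-\chi_1)\Phi\|+R_1^{-s}\|\chi_1\Phi\|_{L^2}\le CNY^{-s}R_1^{-m/2}$.*

*Proof.* Take Fourier transforms in $x''$, and set $\mathsf a=(\kappa^2+|\omega''|^2)^{1/2}$. Then $\mathcal L=c\,\mathsf T^*\mathsf T$, where $\mathsf T=(\mathsf a-\partial_y)^s$ and
$$\mathsf T^{\pm1}\psi(y)=\frac1{\Gamma(\mp s)}\int_0^\infty u^{\mp s-1}e^{-\mathsf au}\psi(y+u)\,du .$$
For $\mathsf T$, the integral is a finite part. Both operators use only values to the right of $y$. So $\Phi:=\mathsf T^{-1}\mathbf 1_{y>0}\mathsf T\phi$ equals $\phi$ on $\{y>0\}$ and satisfies (a). The formula for $\Phi^-=-\mathsf T^{-1}\mathbf 1_{y<0}\mathsf T\phi$ follows from
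$$\int_0^\eta(\eta-u)^{s-1}(\bar y+u)^{-s-1}du=\frac{\eta^s}{s\bar y^s(\bar y+\eta)},\qquad\Gamma(s)\Gamma(-s)=\frac{-\pi}{s\sin\pi s},$$
and from the fact that the partial transform of $\mathsf K_m$ is $ce^{-\mathsf a|y|}/|y|$.

For (b), the integral formula gives
$$\|\mathsf T\phi\|_{L^2(y<0)}+Y\|\nabla\mathsf T\phi\|_{L^2(y<0)}\le CY^{-s}\|\phi\|_{L^2}.$$
Extension by zero maps $H^1$ of a half-space boundedly into $H^{1/4}$. Rescaling by $Y$ bounds the $L^2$ norm of $(\kappa^2+|\omega|^2)^{1/8}\widehat{\mathbf 1_{y<0}\mathsf T\phi}$ by $CY^{-s-1/4}\sqrt N$. Pair this with $\mathsf T\psi$.

For (c), consider a dyadic shell of size $l\ge cR_1$. There $\Phi$ is $(-y)_+^s$ times a smooth function with derivatives $O(NY^{-s}l^{-m-|\mathbf j|}e^{-c\kappa l})$. The shell contributes $O(NY^{-s}l^{-m/2})$ to the norm. The $L^2$ bound follows from $(-y)_+^s\mathsf K_m(x'-\bar x')\le C|x'-\bar x'|^{s-m}$ and Minkowski's inequality. ∎

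## 5. Regret Analysis

### 5.1. Selection Bias on the Strip

Regard $\Omega$ as a torus, and write $\operatorname{av}$ for the average over it. Let
$$A_t=r_t\mathcal L+n_t|_\Omega,\qquad\bar A_t=r_t\mathcal L+a_t,\qquad\varpi_t=n_t|_\Omega-a_t\,dx .$$
Let $\tilde\varsigma_t^2(x)$ and $\bar\varsigma_t^2$ be the diagonals of $A_t^{-1}$ and $\bar A_t^{-1}$. Put
$$\tilde e_t=A_t^{-1}S_t,\qquad \tilde U_t=\tilde e_t+\lambda_t\tilde\varsigma_t,\qquad I_t=\langle\varpi_t,\tilde e_t\rangle .$$
Thus $I_t$ measures how strongly the design favors overestimated points.

The kernel of $A_t^{-1}$ is the periodization of that of the periodic model, so (12) holds on the torus. Hence $\|\tilde e_t\|_\infty\le C\xi_t$ and $\|\tilde e_t\|_s\le C\xi_t\sqrt N$. By (9), $\tilde\varsigma_t\le C\xi^{-\nu}$ for $t\ge t_0$. Lemma 4 and (13) give
$$|U_t+1-\tilde U_t|\le C\xi^{3\nu}\quad\text{on }\Omega^\circ\qquad(t\ge t_0).\tag{14}$$
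Call round $t$ *quiet* if $\Lambda_t\le\delta$.

**Lemma 6.** *For suitable $l_1$ and $\delta$, we have $|I_t|\le C\xi^2N$ for all $t\ge t_1$, and $I_t\ge c\,\xi^2N$ in every quiet round.*

*Proof.* Until the last line, constants do not depend on $\delta$. For a round $j$ with $x_j\in\Omega$, let $\mathsf G_j=\operatorname{av}|\tilde U_j(x_j)-\tilde U_j|$. Sums containing $\tau$ run over these rounds only.

*Step 1: an energy inequality.* Let $D_t=-\log\det(\bar A_t^{-1}A_t)$. The operator $\bar A_t^{-1/2}\varpi_t\bar A_t^{-1/2}$ has trace zero, and its spectrum lies in $(-1,C]$ for $t\ge t_1$. So $D_t$ is at least a constant times its squared Hilbert–Schmidt norm.

That squared norm is $\iint\bar g^2\,d\varpi_t\,d\varpi_t$, where $\bar g$ is the kernel of $\bar A_t^{-1}$. The symbol of $\bar g^2$ is a convolution of positive symbols and is at least $c(1+|\omega|)^{-2s}$. Hence
$$D_t\ge c\|\varpi_t\|_{-s}^2\qquad(t\ge t_1).\tag{15}$$

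Increasing $r_t$ does not increase $D_t$. Indeed, $a_t\mathcal L^{-1}$ is the Fourier diagonal of $\mathcal L^{-1/2}n_t|_\Omega\,\mathcal L^{-1/2}$, and $x\mapsto\log(1+x/r)-\log(1+x/r')$ is concave for $r<r'$.

A sample in $\Omega$ changes $D$ by at most $\tau(\bar\varsigma_j^2-\tilde\varsigma_j^2(x_j))+\tau^2\tilde\varsigma_j^4(x_j)$. The function $\tilde\varsigma^{-2}(x)$ is concave in the design, so $\tilde\varsigma(x)$ is convex in it. Averaging over translations gives $\operatorname{av}\tilde\varsigma_j\ge\bar\varsigma_j$. With $\varkappa_j=2\bar\varsigma_j/\lambda_j$, it follows that
$$\tilde\varsigma_j^2(x_j)-\bar\varsigma_j^2\ge\varkappa_j\big[(\tilde U_j(x_j)-\operatorname{av}\tilde U_j)-(\tilde e_j(x_j)-\operatorname{av}\tilde e_j)\big].$$
If $x_j\in\Omega^\circ$, maximality and (14) give $\tilde U_j(x_j)-\operatorname{av}\tilde U_j\ge\mathsf G_j-C\xi^{\nu+3}$. The other samples in $\Omega$ have total mass $O(\xi^{2\nu+3}N)$. So for $t_0\le t'\le t$,
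$$D_t+\sum_{t'\le j<t}\tau\varkappa_j\mathsf G_j\le D_{t'}+\sum_{t'\le j<t}\varkappa_j\langle\varpi_{j+1}-\varpi_j,\tilde e_j\rangle+O(\xi^3N).\tag{16}$$

By Lemma 3, $a_{t_0}\le C\xi^{2s}$. Splitting frequencies at $|\omega|=\xi$ gives
$$D_{t_0}\le\log\det\big(I+a_{t_0}(r_{t_0}\mathcal L)^{-1}\big)\le CN\xi^m\log T .$$
There is no noise before $t_1$, so (16) gives $D_{t_1}=O(\xi^3N)$.

*Step 2: summation by parts.* Now let $t_1\le t'\le t$. Here $\varkappa_j\asymp1$ is nonincreasing. Put
$$\mathsf P=\xi_t+\max_{t_1\le j\le t}\frac{\|\varpi_j\|_{-s}}{\sqrt N}\le C,\qquad \mathsf V=(a_t-a_{t'})+(r_t-r_{t'})+(\varkappa_{t'}-\varkappa_t).$$
With $\mathsf h_j=A_{j+1}^{-1}\varpi_{j+1}$, the update of $\tilde e$ gives
$$\langle\varpi_{j+1}-\varpi_j,\tilde e_j\rangle=I_{j+1}-I_j-\vartheta\varepsilon_j\mathsf h_j(x_j)+\tau\tilde e_j(x_j)\mathsf h_j(x_j)+(r_{j+1}-r_j)\langle\mathcal L\tilde e_j,\mathsf h_j\rangle .$$
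The terms involving $x_j$ are absent when $x_j\notin\Omega$. By (12), $\mathsf h_j$ is bounded, and it does not depend on $\varepsilon_j$. So (E3) makes the total noise term $O(\xi^3N)$. Also, $|I_j|$ and $|\langle\mathcal L\tilde e_j,\mathsf h_j\rangle|$ are $O(\xi_t\mathsf PN)$.

To bound $\sum\tau|\mathsf h_j(x_j)|$, split the rounds into $O(1+\mathsf V/\mathsf P)$ blocks, in each of which $a$ grows by at most $\mathsf P$. For a block with endpoints $j'$ and $j''$, put
$$d_i=\mathsf P+\|\varphi_i\varpi_{j'}\|_{-s}+\|\varphi_i\varpi_{j''}\|_{-s},\qquad\text{so that}\quad \sum_id_i^2\le C\mathsf P^2N .$$
The block adds $\varphi_i$-weighted mass at most $Cd_i$. Therefore $\|\varphi_i\varpi_j\|_{-s}\le Cd_i$ throughout the block. By (12) and Schur's test, the block contributes $O(\mathsf P^2N)$. Thus (16) becomes
$$D_t+c\sum_{t'\le j<t}\tau\mathsf G_j\le D_{t'}+\varkappa_tI_t-\varkappa_{t'}I_{t'}+C(\mathsf V+\mathsf P)\,\xi_t\mathsf PN+O(\xi^3N).\tag{17}$$

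Take $t'=t_1$, and end at the round attaining the maximum in $\mathsf P$. With (15), this gives $\mathsf P^2\le C\xi_t\mathsf P$. Consequently,
$$\|\varpi_t\|_{-s}^2+D_t+|I_t|+\sum_{t_1\le j<t}\tau\mathsf G_j\le C\xi_t^2N.\tag{18}$$
The resolvent identity gives $\tilde\varsigma_j^2(x)-\bar\varsigma_j^2=-\langle\varpi_j,(A_j^{-1}\delta_x)(\bar A_j^{-1}\delta_x)\rangle$. Since $H^s$ is an algebra, (12) yields
$$\|\tilde\varsigma_j-\bar\varsigma_j\|_{L^1}\le C\sum_i\|\varphi_i\varpi_j\|_{-s}.\tag{19}$$

*Step 3: a short window before a quiet round.* A Riemann sum gives, for a constant $c_*>0$,
$$\lambda_j^2\bar\varsigma_j^2=(c_*+o(1))\,(\beta_j/\beta_T)\,(r_j/a_j)^{\nu/s}.\tag{20}$$
If $t$ is quiet, (14) gives $\lambda_t\bar\varsigma_t\le1+\delta+o(1)$. So $a_t\ge c_1$, with $c_1>0$ independent of $l_1$. By Lemma 3, we can fix $l_1$ so that $a_{t_1}\le c_1/2$. We take $\delta<c_1/8$.

By (18), there is a round $t'$ with $a_t-a_{t'}\in[\delta,2\delta]$, $x_{t'}\in\Omega^\circ$ and $\mathsf G_{t'}\le\xi$. Then (6), (14) and (19) give $\lambda_{t'}\bar\varsigma_{t'}\ge1-o(1)$. By (20) and monotonicity, $\beta$ and $r$ grow by factors $1+O(\delta)$ between $t'$ and $t$.

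Hence $\mathsf V\le C\delta$. Also $\xi_{t'}\le2^{1-1/\delta}\xi_t$. Now (17) and (18) give
$$\varkappa_tI_t\ge D_t+c\sum_{t'\le j<t}\tau\mathsf G_j-C\delta\,\xi_t^2N.\tag{21}$$

*Step 4: the noise is visible.* Let $t'\le j\le t$. Stage $\iota_j-1$ lies entirely after $t_1$. Test $\varpi$ at its two endpoints against bumps of width $r_*$. By (18), the number of sites that received mass less than $c\delta^2r_*^m$ during this stage is
$$O(\delta^{-4}\xi_j^2r_*^{-2m-2\nu}N)=o(N).$$

Since $c\delta^2r_*^m>\xi$, every other site received a noiseless sample in that stage. By (E1), those with the parity of $\iota_j-1$ had reached their threshold $\xi_j/2$. They have received no noise since. Thus $\sum_i|S_j^i(1)|\ge c\xi_jN$.

Let $\psi$ be a signed sum of disjoint translates of a fixed smooth mean-zero function, equal to $\operatorname{sign}S_j^i(1)$ on site $i$. Then
$$c\xi_jN\le S_j(\psi)=\langle\bar A_j\psi,\tilde e_j\rangle+\langle\varpi_j,\psi\tilde e_j\rangle .$$
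The last term is $O(\xi_j^2N)$, and $\bar A_j\psi$ is bounded with mean zero. So $\tilde e_j$ is at $L^1$ distance at least $c\xi_jN$ from every constant.

*Step 5: conclusion.* Fix a small $c_2>0$. If $\|\varpi_t\|_{-s}\ge c_2\xi_t\sqrt N$, then $D_t\ge c\xi_t^2N$ by (15).

Otherwise, consider the rounds with $a_t-a_j\le c_2\xi_t$. For these, (19) gives $\|\tilde\varsigma_j-\bar\varsigma_j\|_{L^1}\le Cc_2\xi_tN$. Step 4 then gives $\mathsf G_j\ge c\xi_t$, so $\sum\tau\mathsf G_j\ge c\xi_t^2N$.

In both cases, (21) gives $I_t\ge c\xi_t^2N$ once $\delta$ is small. With $\delta$ fixed, $\xi_t\asymp\xi$. ∎

### 5.2. Amplification at the Maximizer

Let $\|\cdot\|_\circ$ be $\|\cdot\|_t$ with only the cluster of $x^*$ deleted. Let $v^\circ$ represent evaluation at $x^*$ in this norm, and put $\sigma_\circ=\|v^\circ\|_\circ$. Define
$$\mathcal K=\varrho^qR^{s-m-q}Y^{-s}.$$

**Lemma 7.** *For $t\ge t_1$, we have $1\le\sigma_\circ\le C\varrho^qRR_1^{\nu-q-1}$ and $|S_t(v^\circ)|\le C\mathcal K\xi^2N$. In every quiet round, $S_t(v^\circ)\le-c\,\mathcal K\xi^2N$.*

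*Proof. Step 1: the size of $\sigma_\circ$.* Testing with the bump gives the lower bound. For the upper bound, let $\|u\|_\circ=1$ and $H=1+\varrho^{-\nu}|u(x^*)|$. Subtract a multiple of the bump so that the result vanishes at $x^*$. By Lemma 2, the result has $\|\cdot\|_t$-norm $O(H)$. By (5), $|u|\le CH$ on $Z(R_1)$, on $F\cap\mathcal B(2R_1)$, and on $\mathcal G\setminus\{x^*\}$.

Write the polynomial in (2) on $\mathcal B(2R_1)$ as $G_0+PG_1$, where $G_0$ has degree less than $2k$ in $y$. By (4), $|G_0|\le C(H+R_1^\nu)$. The bound on $F$ then gives the same estimate for $P(x)G_1(x',0)$ on $\mathcal B(2R_1)$.

The function $u-P\cdot(G_1-G_1(x',0))$ therefore has derivatives of order $q+1$ bounded by $C(H+R_1^\nu)R_1^{-q-1}$. It agrees with $u$ on $\mathcal G\cup F$. Compare its top divided differences on $\mathcal G$ and on the projection of $\mathcal G$ to $F$. This gives
$$|u(x^*)|\le CH+C\varrho^q|u[\mathbf q]|\le CH+C\varrho^qRR_1^{\nu-q-1}.$$
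The term $C\varrho^{-\nu}|u(x^*)|$ is absorbed, which proves the upper bound.

*Step 2: the grid acts as a divided difference.* By Lemma 2, for functions $u$ with $|\nabla u|\le M$ near $\mathcal G$,
$$\langle v^\circ,u\rangle_-=\mathsf D(u)+O(1/M).$$
Here $\mathsf D$ is a linear combination of evaluations on $\mathcal G$, with coefficient 1 at $x^*$. Newton's formula gives $\mathsf D(u)=\sum_{\mathbf j\le\mathbf q}\mathsf D(\mathsf N_{\mathbf j})\,u[\mathbf j]$, where $\mathsf N_{\mathbf j}(x'')$ are the Newton polynomials of the grid.

The function $\Theta_{R_1}z_1\mathsf N_{\mathbf j}/R$ equals $\mathsf N_{\mathbf j}$ on $\mathcal G$ and vanishes on $F$. Its $\|\cdot\|_-$-norm is $O(R^{-1}R_1^{1+|\mathbf j|-\nu})$. By Step 1,
$$|\mathsf D(\mathsf N_{\mathbf j})|\le C\varrho^qR_1^{|\mathbf j|-q}.\tag{22}$$
Now apply Newton's formula to the indicator of $x^*$. The lower-order terms are $o(1)$. Hence $\mathsf D(\mathsf N_{\mathbf q})$ has size $\asymp\varrho^q$ and the sign of $\sin(\pi s)\,\partial^{\mathbf q}J(\mathbf o)$.

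*Step 3: $v^\circ$ is small on the face.* Let $v$ be the trace of $v^\circ/\sigma_\circ$. We claim that
$$\|\chi_2v\|_{H^s(y>0)}\le\xi^{-C}\sqrt{Y/R}.\tag{23}$$
We use localized translations, following Savaré (1998). By (9) and (2), any cutoff of $v$ on scale $R_1$ has trace norm $O(1)$ and $L^2$ norm $O(R_1^s)$.

The functions $u_i$ of Lemma 4(b) vanish near $\mathcal G$, so they are orthogonal to $v^\circ$. By duality in the face model, $\|\zeta_1\chi_2v\|_s\le Cw^{-s}$, where $\zeta_1(y)$ rises from 0 to 1 on $[Y/2,Y]$. Note that $w^{-s}\le Y/R$. With $e_y$ the unit vector in direction $y$, put
$$\psi_0=(\zeta_1\chi_2v)(\cdot+Ye_y),\qquad\psi_1=(\chi_2v)(\cdot+Ye_y)-\chi_2v .$$

Apply (11) with $l=R$ to $\psi=\chi_2(\psi_1-\psi_0)$. The left side vanishes, and $\psi=-\chi_2^2v$ on $F$. Since $\|\psi_1\|_{L^2}\le CYR_1^{s-1}$, we obtain
$$r_t\langle\mathcal L(\chi_2\psi_1),v\rangle-\int(\chi_2v)^2\,dn_t^F=O(\xi^{-C}Y/R).$$

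In units of length $R_1$, with the trace norm preserved, $\psi_1$ has $H^{s-1}$ norm $O(Y/R_1)$. In the same units, $[\mathcal L,\chi_2]$ maps $H^{s-1}$ boundedly to $H^{-s}$. Using (10) for the distant part of $v$, and then translation invariance,
$$\langle\mathcal L(\chi_2\psi_1),v\rangle=\langle\mathcal L\psi_1,\chi_2v\rangle+O(Y/R_1)=-\tfrac12\|\psi_1\|^2+O(Y/R_1).$$
Hence $\|\psi_1\|^2+\int(\chi_2v)^2dn_t^F\le\xi^{-C}Y/R$. On $\{y>0\}$ we have $\chi_2v=\psi_0-\psi_1$, so (9) gives (23).

*Step 4: an approximate posterior error.* In the periodic model, let $\phi=\zeta\mathcal A^{-1}S_t$, where $\zeta$ is the cutoff in Lemma 4(b) for the box $\Omega^\circ$. By Lemma 4(a), $|\phi|\le1$ and
$$\|\mathcal A\phi-S_t\|_{-s}+\|\phi-\tilde e_t\|_{L^2(\Omega)}\le Cw^{-p}\sqrt N.\tag{24}$$
Take $\Phi$ from Lemma 5 and put $\Psi=\Theta_{R_1}E(\chi_1\Phi)$. By (11), (10) and Lemma 5(c),
$$\langle\Psi,v^\circ\rangle_-=r_t\langle\mathcal L\Phi,\chi_2v^\circ\rangle+\int\phi v^\circ\,dn_t^F+O(NY^{-s}R_1^{-m/2}\sigma_\circ).$$

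By Lemma 5(a), we may replace $\chi_2v^\circ$ by any extension of its restriction to $\{y>0\}$. Choose one whose $H^s$ norm obeys (23), times $\sigma_\circ$. Lemma 5(b) and (24) then give
$$|\langle\Psi,v^\circ\rangle_--S_t(v^\circ)|\le C\sigma_\circ\Big(NY^{-s}R_1^{-m/2}+\xi^{-C}Y^{-s-1/4}\sqrt{NY/R}\Big).$$
Insert $\sigma_\circ\le C\varrho^qR_1^{\nu-q}$ and $N\asymp\xi^{3m}YR^{m-1}$. By (3), the right side is at most
$$C\mathcal KN\big(\xi^{3(m/2-\nu+q)}+\xi^{-C}Y^{-1/4}\big)=O(\mathcal K\xi^3N).$$

Near $\mathcal G$, we have $|\partial^{\mathbf j}_{x''}E((1-\chi_1)\Phi)|\le CNY^{-s}R_1^{s-m-|\mathbf j|}$. By (22), removing $\chi_1$ also costs $O(\mathcal K\xi^3N)$. Thus
$$S_t(v^\circ)=\mathsf D(E\Phi)+O(\mathcal K\xi^3N).\tag{25}$$

*Step 5: evaluation.* We have $E\Phi(x)=\int\mathsf W(x,\bar x')\phi(\bar x')\,d\bar x'$, where
$$\mathsf W(x,\bar x')=Q_z(x'-\bar x')+c_m\sin(\pi s)\,\bar y^{-s}\int_{\hat y<0}Q_z(x'-\hat x')\,|\hat y|^s\,\mathsf K_m(\hat x'-\bar x')\,d\hat x' .$$
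Rescale the integral by $R$. For $x$ in the convex hull of $\mathcal G$ and $\bar x'\in\Omega$, this gives three facts.

- $|\partial_{x''}^{\mathbf j}\mathsf W|\le CR^{s-m-|\mathbf j|}Y^{-s}$.
- The oscillation of $\partial_{x''}^{\mathbf j}\mathsf W$ over $\bar x'\in\Omega$ is $O(\xi^3)$ times this bound.
- $\partial_{x''}^{\mathbf q}\mathsf W=\big(c\sin(\pi s)\,\partial^{\mathbf q}J(\mathbf o)+o(1)\big)R^{s-m-q}Y^{-s}$.

By (22) and $R/R_1\to0$, the top Newton term dominates. By Step 2 it is positive. So
$$\mathsf D(E\Phi)=\mathcal K_t\int\phi+O(\mathcal K\xi^3N),\qquad c\mathcal K\le\mathcal K_t\le C\mathcal K .$$

Finally, test $A_t\tilde e_t=S_t$ against the constant 1:
$$\big(a_t+O(\kappa^{2s})\big)\int\tilde e_t=S_t(1)-I_t .$$
By (E3), (13) and (24), $\int\phi=-I_t/a_t+O(\xi^3N)$. Lemma 6 and (25) complete the proof. ∎

### 5.3. Bounding the Number of Pulls at the Maximizer and Proof of Theorem 1

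Let $n_t^*$ be the mass of the cluster of $x^*$. By Lemma 2, $n_t^*\varsigma_t^2(x^*)\le3$. By the same lemma, a sample can join the cluster only if $U_t(x^*)\ge\Lambda_t-o(1)$. Before $t_1$ there is no noise and $\Lambda_t>1$, so $n_t^*\le C$.

For $t\ge t_1$, put
$$\Pi_t=n_t^*+\sigma_\circ^{-2},\qquad\mathcal F_t=\mathcal K\xi^2N/\sigma_\circ^2 .$$
Both are nondecreasing. By Lemma 7, (3) and $Y^{s-1}=R^{(m-1)/4}$,
$$Y^C\ge\mathcal F_t\ge\xi^CR^{(m-3)/4-(\nu-q)}\ge\xi^CR^{1/4}\to\infty .$$

Lemma 2 gives $\varsigma_t^2(x^*)\le C/\Pi_t$ and
$$S_t(v^\circ)=\langle e_t,v^\circ\rangle_t=(1+n_t^*\sigma_\circ^2)\,e_t(x^*)+O(1).$$
Lemma 7 therefore implies
$$U_t(x^*)\le\xi+C\Pi_t^{-1/2}+\begin{cases}C\mathcal F_t/\Pi_t&\text{in every round},\\-c\,\mathcal F_t/\Pi_t&\text{in quiet rounds}.\end{cases}$$

We show by induction that $\Pi_t\le C'\mathcal F_t$ for a large constant $C'$. If a sample joins the cluster in a round that is not quiet, then $U_t(x^*)\ge\delta-o(1)$. This forces $n_t^*\le C'\mathcal F_t/2$. In a quiet round, the induction hypothesis gives
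$$U_t(x^*)\le\xi+\frac{C\sqrt{C'\mathcal F_t}-c\,\mathcal F_t}{\Pi_t}\le\xi-\frac c{2C'} .$$
Since $\Lambda_t\ge-\xi$, no sample joins the cluster in that round. As $\sigma_\circ^{-2}\le1$, the induction closes.

Including exceptional samples, the bump thus has mass at most $Y^C$. This maintains (H) through round $T$. The number of rounds spent on the bump is at most
$$M/\tau\le T^{2\alpha}\bar L^{O(1)}\le T/2,$$
provided the constant $C$ in Theorem 1 is large enough. Every other round has regret at least $\upsilon\xi$ in the original units. Since $\upsilon\xi\ge T_0^{-\alpha}\bar L^{-O(1)}$, Theorem 1 follows. ∎

### 5.4. Large Optimism and Proof of Theorem 2

We need a variant of Wang and Zhang's theorem that holds under Assumption 1 alone.

**Lemma 8.** *For large $T$, $\ \mathcal R^*(T)\ge cT(\log T)^{-1/\alpha}\min\{1,(L_{\lceil T/2\rceil}/T)^\alpha\}$.*

*Proof.* Some interval of at least $cT/\log T$ rounds in $[T/2,T]$ has $\rho_t\in[\rho,2\rho]$ for a single $\rho$. Put $\eta=(\rho/T)^\alpha$. By Lemma 1(a), one of these rounds has $\sigma_{t-1}(x_t)\le C\eta\log T$.

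Use zero noise. Let $f$ be a fixed nonnegative bump that vanishes on a fixed cube, scaled to height $c\min\{1,\beta_{\lceil T/2\rceil}^{1/2}\eta\}$. For small $c$, we have $\|f\|\le B$ and $|\mu_{t-1}-f|\le\sigma_{t-1}/2$.

Maximality in the chosen round gives $\max_{\mathcal D}\sigma_{t-1}\le C\eta\log T$. By Lemma 1(b), the cube where $f=0$ contains at least $cT(\log T)^{-1/\alpha}$ samples. The claim follows because $\beta^{1/2}\ge\beta^\alpha$. ∎

*Proof of Theorem 2.* (a) Apply Theorem 1 with $T_0=\lceil T^\epsilon\rceil$, where $\epsilon<1$.

(b) For a constant tuning with $L\le T^c$ and $c$ small, use Theorem 1 with $T_0=1$. If $L>T^c$, use Lemma 8. A schedule of Wang and Zhang is covered by (a) if it is polylogarithmic, and by Lemma 8 otherwise.

(c) Suppose $\mathcal R^*(T)\le CT^{1-\alpha}\log^aT$ along a subsequence. By Lemma 8, $L_{\lceil T/2\rceil}$ is at most polylogarithmic along it. Put
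$$T_j=\Big\lfloor\frac T2\exp\big(-(2/\alpha)^j\sqrt{\log T}\big)\Big\rfloor,\qquad1\le j\le c\log\log T,$$
with $c$ small enough that every $T_j\ge\sqrt T$.

By the pigeonhole principle, $L_{T_j}\le\Gamma_0L_{T_{j+1}}$ for some $j$ and a constant $\Gamma_0$. Theorem 1 at horizon $T_j$ gives regret at least
$$T_jT_{j+1}^{-\alpha}(\log T)^{-O(1)}\ge T^{1-\alpha}e^{\sqrt{\log T}}(\log T)^{-O(1)},$$
a contradiction. ∎

## 6. Conclusion

Wang and Zhang showed that polynomial effective optimism costs GP-UCB its minimax optimality. We have shown that, for smooth Matérn kernels on the cube, avoiding this cost can lead to nearly linear regret. Above a fixed dimension, no monotone tuning escapes both problems, however large $\nu$ is.

The result has limits. The instance depends on the horizon and the tuning, and the constants are far too large to predict behavior at practical budgets. The noise satisfies the assumptions of the standard upper bounds, but its variance depends on the history, so we do not settle the i.i.d. case. The proof also does not cover $\nu\le5$ or $d<14$.

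## References

Abatangelo N, Dipierro S, Fall MM, Jarohs S, Saldaña A (2018) Positive powers of the Laplacian in the half-space under Dirichlet boundary conditions. arXiv:1806.05128.

Beals R (1977) Characterization of pseudodifferential operators and applications. *Duke Math. J.* 44.

Ben Yahmed A, Abeille M, Janz D, Calauzènes C (2026) Does LinUCB need valid confidence sets? arXiv:2611.04641.

Byczkowski T, Małecki J, Ryznar M (2009) Bessel potentials, hitting distributions and Green functions. *Trans. Amer. Math. Soc.* 361.

Caffarelli L, Silvestre L (2007) An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* 32.

Chowdhury SR, Gopalan A (2017) On kernelized multi-armed bandits. *ICML*.

Dupont T, Scott R (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Hu H, Simchi-Levi D (2026) Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

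Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Li Z, Scarlett J (2022) Gaussian process bandit optimization with few batches. *AISTATS*.

Nie X, Tian X, Taylor J, Zou J (2018) Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Savaré G (1998) Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152.

Scarlett J, Bogunovic I, Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Shin J, Ramdas A, Rinaldo A (2019) Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

Vakili S, Scarlett J, Javidi T (2021) Open problem: Tight online confidence intervals for RKHS elements. *COLT*.

Wang W, Zhang X (2026) On the suboptimality of GP-UCB under polynomial effective optimism. arXiv preprint, first posted December 2023.

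Whitehouse J, Wu ZS, Ramdas A (2023) On the sublinear regret of GP-UCB. *NeurIPS*.
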